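# Elliptical tail dependence in linear images of a regularly varying vector: the sharp dimension

Claude

*Autonomous unpublished manuscript*

Estimators of tail dependence that use the structure of an elliptical distribution can fail when that structure is absent. We determine how much of it can always be recovered by passing to linear combinations. Consider a non-degenerate regularly varying vector in $\mathbb R^d$ with index $\alpha$, and let $2\le q\le d$. There is a space of linear combinations, of dimension of order $(d/q)^{\min(1,2/\alpha)}\ln q$, in which the tail of the maximum of any $q$ combinations agrees with that under one elliptical law, up to a prescribed relative error. The constants depend only on $\alpha$ and the error. This order cannot be improved in general, and it becomes $\ln d$ when $q$ is unrestricted. If the vector gives no mass to hyperplanes, the estimator of Klüppelberg, Kuhn and Peng is asymptotically correct, up to a prescribed error, for all pairs in a suitable space of dimension of order $d^{\min(1,2/\alpha)}$. For $\alpha\ge1$, the best two-dimensional image has elliptical tails up to an error of order $d^{-2}$, which is also sharp.

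*Keywords:* Dvoretzky's theorem; elliptical distribution; Kendall's tau; random projection; regular variation; tail dependence function

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ that is *regularly varying* with index $\alpha>0$ and *spectral measure* $H$. That is, $H$ is a probability measure on the Euclidean unit sphere and, for every $s>0$,
$$\frac{\Pr(|X|>ts,\ X/|X|\in\cdot\,)}{\Pr(|X|>t)}\longrightarrow s^{-\alpha}H(\cdot)$$
weakly as $t\to\infty$; see Resnick (1987). We call $X$ *non-degenerate* if $H$ is not concentrated on a proper linear subspace.

We think of $X$ as a vector of losses and of $\langle u,X\rangle$ as the loss of a portfolio. For portfolios $u_1,\dots,u_q$ put $a_i(\theta):=\langle u_i,\theta\rangle_+^\alpha/\int\langle u_i,\cdot\rangle_+^\alpha\,\mathrm dH$, provided the denominators are positive. Their *stable tail dependence function* and *tail dependence function* are
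$$l(x):=\int\max_{i\le q}x_ia_i\,\mathrm dH,\qquad \lambda(x):=\int\min_{i\le q}x_ia_i\,\mathrm dH,\qquad x\in[0,\infty)^q.\tag{1}$$
For continuous marginals, these are the limits as $t\to0$ of $t^{-1}$ times the probability that at least one portfolio, or every portfolio, exceeds its $(1-tx_i)$-quantile.

If $X$ is elliptical with dispersion matrix $\Sigma$ and has a regularly varying generating variable, then (1) holds with $H$ replaced by the normal law $\mathcal N(0,\Sigma)$; see Hult and Lindskog (2002), Klüppelberg *et al.* (2008) and Opitz (2013). We denote the resulting functions by $l^{\rm El}$ and $\lambda^{\rm El}$. For a pair they depend only on $\alpha$ and Kendall's tau.

Klüppelberg *et al.* (2007) used this fact to estimate $\lambda$ from Hill's estimator and the empirical Kendall's tau. Only one parameter is then learnt from the extremes, and their comparisons favour the method over the empirical estimator of Huang (1992). They also found by simulation that it is sensitive to departures from ellipticity. This raises the question of what the elliptical formula has to do with heavy-tailed data that are not elliptical. The central limit theorem gives no answer, since it does not describe the far tail of a portfolio.

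We show that every non-degenerate regularly varying vector has a large space of portfolios on which the formula is approximately true, and we find the order of the dimension that can be guaranteed. If every $q$ portfolios of the space are to be described correctly, this order is
$$(d/q)^{\min(1,2/\alpha)}\ln q,\qquad 2\le q\le d.$$
After a linear change of coordinates, which depends on the law of $X$, a random subspace of this dimension works with high probability. If $X$ gives no mass to hyperplanes, the coordinates can be chosen so that Kendall's tau also recovers approximately the right correlations.

Two lines of earlier work are closest. First, typical low-dimensional projections of a well-spread distribution are nearly spherical; see Sudakov (1978), Diaconis and Freedman (1984), Klartag (2010), Meckes (2012) and Dümbgen and Del Conte-Zerial (2013). These results concern weak approximation and do not control relative errors in the far tail.

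Second, Figiel *et al.* (1977) proved a sharp form of Dvoretzky's theorem: for $\alpha\ge1$, every $d$-dimensional subspace of $L_\alpha$ has an almost Euclidean subspace of dimension of order $d^{\min(1,2/\alpha)}$. In our language this describes the two-sided tail of one portfolio at a time. Their net argument, applied to $q$ portfolios, loses a factor $q$. The sharp dependence on $q$ requires two further steps: a chaining bound for large values, and an approximation of the maximum of $q$ linear forms by the maximum of about $\sqrt q$ affine forms. The second step adapts a construction of De *et al.* (2024). The change of coordinates combines those of Lewis (1978) and Tyler (1987).

Section 2 states the results. Section 3 compares the different regimes and discusses the limits of the theory. The proofs are in Section 4.

## 2. Methodology and main results

For a finite set $U\subset\mathbb R^m$ write $g_U(z):=\max_{u\in U}\langle u,z\rangle$. If $Y$ is regularly varying in $\mathbb R^m$ with index $\alpha$ and spectral measure $H_Y$, then
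$$\lim_{t\to\infty}\frac{\Pr(\langle u,Y\rangle>t\text{ for some }u\in U)}{\Pr(|Y|>t)}=\int(g_U)_+^\alpha\,\mathrm dH_Y.$$
For $q\in\{2,3,\dots,\infty\}$, we call $Y$ *$(q,\varepsilon)$-elliptical* if there is a positive definite matrix $\Sigma$ such that, with $Z\sim\mathcal N(0,\Sigma)$,
$$(1-\varepsilon)\,\mathrm E\,(g_U(Z))_+^\alpha\le\int(g_U)_+^\alpha\,\mathrm dH_Y\le(1+\varepsilon)\,\mathrm E\,(g_U(Z))_+^\alpha\tag{2}$$
for all finite sets $U$ with at most $q$ points.

A regularly varying elliptical vector of full rank satisfies (2) with $\varepsilon=0$. By monotonicity and homogeneity, (2) implies that
$$\frac{1-\varepsilon}{1+\varepsilon}\,l^{\rm El}\le l\le\frac{1+\varepsilon}{1-\varepsilon}\,l^{\rm El}\tag{3}$$
for any $q$ non-zero portfolios of $Y$. For $q=\infty$, monotone convergence extends (2) to all bounded sets $U$. It then describes the probability of leaving a large multiple of any convex neighbourhood of the origin.

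If $W$ is an $m\times d$ matrix with $\int|W\theta|^\alpha H(\mathrm d\theta)>0$, then $WX$ is regularly varying with index $\alpha$, and
$$\int f\,\mathrm dH_{WX}=\frac{\int f(W\theta)\,H(\mathrm d\theta)}{\int|W\theta|^\alpha H(\mathrm d\theta)}\tag{4}$$
for every continuous $f$ that is positively homogeneous of degree $\alpha$. Throughout we put $p:=\max(\alpha,2)$ and, for real $r\ge2$,
$$M(r,q):=\begin{cases}(r/q)^{2/p}\ln q,&2\le q\le r,\\ \ln r,&r<q\le\infty.\end{cases}$$
Our main result is the following.

**Theorem 1.** *Let $\alpha>0$, $0<\varepsilon\le1/2$, $d\ge2$ and $2\le q\le\infty$. Let $m(d,q)$ be the largest $m$ with the following property: for every non-degenerate regularly varying $X$ in $\mathbb R^d$ with index $\alpha$, there is an $m\times d$ matrix $W$ such that $WX$ is $(q,\varepsilon)$-elliptical. Then*
$$c\,M(d,q)\le m(d,q)\le C\,M(d,q),$$
*where $c>0$ depends only on $\alpha$ and $\varepsilon$, and $C$ depends only on $\alpha$.*

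*For $\varepsilon\le\varepsilon_0(\alpha)$, the upper bound remains true if we only require $W$ to have rank $m$ and* (3) *to hold for all $q$-tuples of non-zero portfolios of $WX$, with one positive definite $\Sigma$.*

Theorem 1 follows from the next three theorems. The first concerns a *Gaussian matrix*, by which we mean a matrix with independent standard normal entries. We always fix a realization of the matrix before considering the law of $WX$. The only assumption on the dependence in $X$ is
$$\int\langle w,\theta\rangle^2H(\mathrm d\theta)\le|w|^2/r\qquad\text{for all }w\in\mathbb R^d.\tag{5}$$
Thus $r$ is an effective number of directions in which extremes occur.

**Theorem 2.** *For $\alpha>0$ and $0<\varepsilon\le1/2$ there is $c=c(\alpha,\varepsilon)>0$ with the following property. Suppose that* (5) *holds with $r\ge2$, that $2\le q\le\infty$, and that $1\le m\le cM(r,q)$. Let $W$ be an $m\times d$ Gaussian matrix. Then, with probability at least $1-\exp(-cM(r,q))$:*

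(i) *$WX$ is $(q,\varepsilon)$-elliptical, with $\Sigma$ a multiple of the identity;*

(ii) *every finite family of at most $q$ non-zero portfolios of $WX$ satisfies $|\lambda(x)-\lambda^{\rm El}(x)|\le\varepsilon$ whenever $\max_ix_i\le1$.*

Kendall's tau depends on the whole distribution. Suppose that $X$ gives no mass to affine hyperplanes. Let $\tilde X$ be an independent copy of $X$ and put $S:=(X-\tilde X)/|X-\tilde X|$. The counterpart of (5) is
$$\mathrm E\langle w,S\rangle^2\le|w|^2/r\qquad\text{for all }w\in\mathbb R^d.\tag{6}$$
The next theorem shows that both conditions can be arranged with $r$ of order $d$. Its first assertion is due to Lewis (1978); see Schechtman and Zvavitch (2001) for $\alpha<1$.

**Theorem 3.** *If $X$ is non-degenerate, there is an invertible matrix $B$ such that $BX$ satisfies* (5) *with $r=d$. If $X$ also gives no mass to affine hyperplanes, there is an invertible $B$ such that $BX$ satisfies both* (5) *and* (6) *with $r=d/2$.*

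The obstruction to a larger dimension comes from discrete spectral measures.

**Theorem 4.** *Let $Y$ be regularly varying in $\mathbb R^m$ with index $\alpha$, and let $H_Y$ be concentrated on at most $N$ points, $N\ge2$. Suppose that* (2) *holds for all finite sets of at most $q$ points, with $1-\varepsilon$ and $1+\varepsilon$ replaced by $D^{-1}$ and $D$. Then $m\le CM(N,q)$, where $C$ depends only on $\alpha$ and $D$.*

We now turn to estimation. For $\tau\in[-1,1]$ define
$$\Lambda(\alpha,\tau;x,y):=\frac{\int_{-\pi}^{\pi}\min\{x(\cos\phi)_+^\alpha,\ y(\cos(\phi-\pi(1-\tau)/2))_+^\alpha\}\,\mathrm d\phi}{\int_{-\pi}^{\pi}(\cos\phi)_+^\alpha\,\mathrm d\phi}.\tag{7}$$
This is $\lambda^{\rm El}(x,y)$ for correlation $\sin(\pi\tau/2)$.

Consider $n$ independent observations of a pair of portfolios. Let $\hat\tau$ be their empirical Kendall's tau, and let $\hat\alpha$ be Hill's estimator based on the $k$ largest Euclidean norms of the pair. The estimator of Klüppelberg *et al.* (2007) is $\hat\lambda^{\rm El}(x,y):=\Lambda(\hat\alpha,\hat\tau;x,y)$. In the next two theorems the Gaussian matrix is independent of the sample.

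**Theorem 5.** *For $\alpha>0$ and $0<\varepsilon\le1/2$ there is $c=c(\alpha,\varepsilon)>0$ with the following property. Suppose that $X$ gives no mass to affine hyperplanes and satisfies* (5) *and* (6) *with $r\ge2$. Let $1\le m\le cr^{2/p}$. Then, with probability at least $1-\exp(-cr^{2/p})$, an $m\times d$ Gaussian matrix $W$ is such that*
$$\Pr\Big(\sup_{0\le x,y\le1}|\hat\lambda^{\rm El}(x,y)-\lambda(x,y)|>\varepsilon\ \Big|\ W\Big)\longrightarrow0\qquad(n\to\infty)$$
*for every pair of non-zero portfolios of $WX$ and every sequence $k\to\infty$ with $k/n\to0$.*

By Theorem 3, this applies after a change of coordinates, with $r=d/2$, to every non-degenerate $X$ in dimension $d\ge4$ that gives no mass to affine hyperplanes.

For a single typical pair, the model error is negligible when $k$ is small compared with $r$. In the next theorem the dimension and the law of $X$ may depend on $n$, while $\alpha$ is fixed.

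**Theorem 6.** *Suppose that $X$ gives no mass to affine hyperplanes and satisfies* (5) *and* (6) *with $r=r_n$. Let $W$ be a $2\times d$ Gaussian matrix. Fix $x,y>0$ and unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=\sin(\pi\tau_0/2)$, $|\tau_0|<1$. Let $\lambda$ and $\hat\tau$ refer to the pair $(\langle u,WX\rangle,\langle v,WX\rangle)$. Suppose that $k\to\infty$, $k/n\to0$ and $k/r_n\to0$, and let $\tilde\alpha$ be any estimator with $\sqrt k(\tilde\alpha-\alpha)\xrightarrow{d}\mathcal N(b,\sigma^2)$. Then $\lambda$ is defined with probability tending to one and, under the joint law of $W$ and the sample,*
$$\sqrt k\,\big(\Lambda(\tilde\alpha,\hat\tau;x,y)-\lambda(x,y)\big)\xrightarrow{d}\mathcal N(b\dot\Lambda,\sigma^2\dot\Lambda^2),\qquad\dot\Lambda:=\frac{\partial}{\partial\alpha}\Lambda(\alpha,\tau_0;x,y).$$

The proof bounds the model error of a typical pair by $O_{\Pr}(r^{-1/2})$. For the best two-dimensional image, the error has a much smaller order.

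**Theorem 7.** *Let $\alpha\ge1$ and $d\ge3$. For every non-degenerate $X$ there is a $2\times d$ matrix $W$ such that $WX$ is $(\infty,C\alpha^2d^{-2})$-elliptical. If $X$ has independent, identically distributed symmetric components, then no two-dimensional linear image of $X$ is $(\infty,cd^{-2})$-elliptical. Here $c>0$ and $C$ are absolute constants.*

**Remark 1.** (i) For fixed finite $q$ and large $d$, the whole vector can be divided into approximately elliptical parts. Take $B$ from Theorem 3 and cut a $d\times d$ Gaussian matrix into blocks of at most $cM(d,q)$ rows. Theorem 2 and a union bound give an invertible linear image of $X$ consisting of $O(d^{1-2/p})$ blocks, each of which is $(q,\varepsilon)$-elliptical. For $\alpha\le2$ the number of blocks is bounded in $d$.

(ii) Conditions (5) and (6) bound the largest eigenvalues of two second-moment matrices. For a fixed law and any proposed $B$, both matrices are consistently estimated by their empirical versions. □

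## 3. Comparisons

First, we compare the regimes of Theorem 1 for fixed $\alpha$ and $\varepsilon$.

| Number of portfolios considered jointly | Order of $m(d,q)$, $\alpha\le2$ | Order of $m(d,q)$, $\alpha>2$ |
|---|---|---|
| $q$ fixed | $d$ | $d^{2/\alpha}$ |
| $q=\lceil d^{\kappa}\rceil$, $0<\kappa<1$ | $d^{1-\kappa}\ln d$ | $d^{2(1-\kappa)/\alpha}\ln d$ |
| $q\ge d$ | $\ln d$ | $\ln d$ |

Thus requiring all bivariate tail dependence functions to be nearly elliptical costs only a constant factor in dimension, compared with the requirement on single portfolios in Figiel *et al.* (1977).

Second, we compare the elliptical model with discrete ones. Suppose that $m\ge C\ln q$ with $C=C(\alpha)$ large. By Theorem 4, a spectral measure satisfying (2) with $\varepsilon\le1/2$ needs at least a constant multiple of
$$q\,(m/\ln q)^{\max(1,\alpha/2)}\tag{8}$$
atoms. Theorem 2, applied to a vector with independent identically distributed components, shows that a constant multiple of (8) is enough. Hence (8) is the order of the number of independent heavy-tailed factors needed to imitate an elliptical tail.

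The lower bound also applies to an empirical spectral measure based on $k$ extremes of elliptical data. Even with $\alpha$ known, it cannot be accurate in the sense of (2) unless $k$ is at least of order (8). This quantifies the curse of dimensionality that motivated Klüppelberg *et al.* (2007).

Finally, we note the limits of these results. They say nothing about a pair of portfolios prescribed in advance, so they do not conflict with the sensitivity observed in that paper. The portfolios that we obtain will generally contain short positions. The Gaussian law in Theorem 2 cannot be replaced by an arbitrary law for the entries: for independent factors, $H_{WX}$ is a weighted empirical distribution of the signed column directions of $W$. The constant $c(\alpha,\varepsilon)$ given by our proof is very small, and we do not determine its optimal dependence on $\varepsilon$.

## 4. Proofs

Let $\gamma$ be the standard normal law on $\mathbb R^m$. For a Gaussian matrix $W$, define the random probability measure $\mu$ by
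$$\mu(f):=\int f(W\theta)\,H(\mathrm d\theta),$$
so that $\mathrm E\mu(f)=\gamma(f)$. Unless stated otherwise, $C$ denotes constants that depend only on $\alpha$. We use three known facts.

- *Nets.* In a normed space of dimension at most $m$, a subset of a ball of radius $R$ contains a $\beta$-net of itself with at most $(1+2R/\beta)^m$ points.
- *Gaussian concentration.* If $F$ is an $A$-Lipschitz function of a standard normal vector, then $\Pr(F>\mathrm EF+t)\le\exp(-t^2/(2A^2))$; see Theorem 5.6 of Boucheron *et al.* (2013).
- *Majorizing measures.* There is an absolute constant $K$ such that every finite $U\subset\mathbb R^m$ has successively finer partitions $\mathcal A_0=\{U\},\mathcal A_1,\dots$, with $\#\mathcal A_j\le2^{2^j}$ and
$$\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(u)\le K\gamma(g_U)\qquad\text{for all }u\in U.\tag{9}$$
Here $A_j(u)$ is the cell of $\mathcal A_j$ containing $u$; see Theorem 2.4.1 of Talagrand (2014).

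**Lemma 8.** *Assume* (5). *If $f$ is $A$-Lipschitz, then for $t>0$*
$$\Pr(|\mu(f)-\gamma(f)|>t)\le2\exp(-rt^2/(2A^2)),\tag{10}$$
$$\Pr(\|f\|_{L_p(\mu)}>\|f\|_{L_p(\gamma)}+t)\le\exp(-r^{2/p}t^2/(2A^2)).\tag{11}$$
*Moreover, $\operatorname{var}\mu(f)\le\gamma(f^2)/r$ for every $f\in L_2(\gamma)$.*

**Proof.** Let $\Delta$ be a matrix with Hilbert–Schmidt norm one. Then $|\Delta\theta|\le1$ on the unit sphere. Applying (5) to the rows of $\Delta$ gives
$$\int|\Delta\theta|^p\,\mathrm dH\le\int|\Delta\theta|^2\,\mathrm dH\le1/r.$$
Hence $\mu(f)$ and $\|f\|_{L_p(\mu)}$ are Lipschitz functions of $W$, with constants $Ar^{-1/2}$ and $Ar^{-1/p}$. Gaussian concentration and Jensen's inequality give (10) and (11).

Let $f_j$ be the component of degree $j$ in the Hermite expansion of $f$. Then
$$\operatorname{var}\mu(f)=\sum_{j\ge1}\gamma(f_j^2)\iint\langle\theta,\theta'\rangle^j\,H(\mathrm d\theta)H(\mathrm d\theta').$$
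For $j\ge2$ the double integral is at most $1/r$ by (5). For $j=1$ it equals $|\int\theta\,\mathrm dH|^2$, which is at most $1/r$ by (5) and Jensen's inequality. □

The next lemma is the main step. Let $\mathcal U_q$ be the family of non-empty finite sets $U\subset\mathbb R^m$ with
$$\#U\le q+1,\qquad\max_{u\in U}|u|\le3,\qquad\gamma(g_U)\le1.$$

**Lemma 9.** *For $\alpha>0$ and $0<\varepsilon\le1$ there is $c=c(\alpha,\varepsilon)>0$ with the following property. If* (5) *holds with $r\ge2$ and $1\le m\le cM(r,q)$, then with probability at least $1-\exp(-cM(r,q))$,*
$$\sup_{U\in\mathcal U_q}|\mu(\varphi\circ g_U)-\gamma(\varphi\circ g_U)|\le\varepsilon$$
*for both $\varphi(t)=t_+^\alpha$ and $\varphi(t)=(-t)_+^\alpha$.*

**Proof.** In Steps 1–4 we assume $q\le r$ and write $M:=M(r,q)$ and $\ell:=\ln q$. We use parameters $L\ge3$, $\eta\le1$ and $\delta\le1$. They will be chosen in this order, depending only on $\alpha$ and $\varepsilon$. Assume $m\le\delta M$. Then
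$$\ell\le M\le r,\qquad\sqrt M\,r^{-1/p}=\sqrt\ell\,q^{-1/p},\qquad qm\le\delta r\ell.\tag{12}$$
Since $1\le m\le cM$, by taking the final constant $c$ small we may also assume that $M$ exceeds any given function of the parameters.

Let $j_*\ge1$ be the least integer with $2^{2^{j_*}}\ge q+1$. Then $\ell\le2^{j_*}\le5\ell$, and $2^{2^j}\le\sqrt{q+1}$ for $j\le j_*-2$. Put
$$n_j:=\min(2^{2^j},q+1),\qquad s_j:=L2^{j/2}.$$

*Step 1: large values of linear forms.* Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^m$ points. The convex hull of $2\mathcal V$ contains the unit ball. For $v\in\mathcal V$, the function $(2\langle v,\cdot\rangle-s_j)_+$ is 2-Lipschitz, and its $L_p(\gamma)$ norm is at most $C\exp(-s_j^2/(8p))$.

Apply (11) with $t=\sqrt{32\delta M}\,r^{-1/p}$ to these functions, for $v\in\mathcal V$ and $1\le j\le j_*$. The total failure probability is at most $5^mj_*e^{-4\delta M}$, which is at most $e^{-\delta M}$ for large $M$. Let $\Omega$ be the event that all these bounds hold.

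The map $v\mapsto\|(\langle v,\cdot\rangle-s_j)_+\|_{L_p(\mu)}$ is convex, so on $\Omega$ the bounds extend from $2\mathcal V$ to the unit ball. Bounding a maximum of $p$th powers by their sum, we obtain
$$\|(g_V-s_j)_+\|_{L_p(\mu)}\le Cn_j^{1/p}\Big(e^{-L^22^j/(8p)}+\sqrt{\delta\ell}\,q^{-1/p}\Big)\tag{13}$$
for $1\le j\le j_*$ and every set $V$ of at most $n_j$ points in the unit ball.

Take $j=j_*$ and apply (13) to $V$ and $-V$. Together with the usual bound for Gaussian maxima, this gives a constant $D_0=D_0(\alpha,L)$ such that, on $\Omega$,
$$(\mu+\gamma)\Big(\max_{v\in V}|\langle v,\cdot\rangle|\Big)\le D_0\sqrt\ell\,\max_{v\in V}|v|\qquad\text{whenever }\#V\le q+1.\tag{14}$$

*Step 2: uniform integrability.* Let $U\in\mathcal U_q$ and take partitions as in (9). For $j<j_*$, choose a point in every cell of $\mathcal A_j$, and let $\pi_j(u)$ be the point chosen in $A_j(u)$. Put $\pi_{j_*}(u):=u$, and write $u_0$ for the common value of $\pi_0(u)$.

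For $1\le j\le j_*$, the increment $\pi_j(u)-\pi_{j-1}(u)$ has length at most $\operatorname{diam}A_{j-1}(u)$ and takes at most $n_j$ values. Let $V_j$ be the set of these increments, with the non-zero ones normalized to length one. Put
$$\xi_j:=(g_{V_j}-s_j)_+,\qquad\xi_0:=(|\langle u_0/3,\cdot\rangle|-s_1)_+.$$
Then
$$\langle u-u_0,\cdot\rangle\le\sum_{j=1}^{j_*}\operatorname{diam}A_{j-1}(u)\,(s_j+\xi_j).$$
Since $g_U\ge\langle u_0,\cdot\rangle$, it follows from (9) that, with $L':=\sqrt2(K+3)L$,
$$|g_U|\le L'+3\xi_0+\sqrt2K\sum_{j=1}^{j_*}2^{-j/2}\xi_j.$$

We also have
$$\sum_{j=1}^{j_*}2^{-j/2}n_j^{1/p}\le Cq^{1/p}/\sqrt\ell.$$
Indeed, the last two terms satisfy this bound, and the others sum to at most $Cq^{1/(2p)}$. Now apply (13), using $j=1$ for $\xi_0$. On $\Omega$ we get
$$\sup_{U\in\mathcal U_q}\|(|g_U|-L')_+\|_{L_p(\mu)}\le\omega(L)+C\sqrt\delta,\tag{15}$$
where $\omega$ depends only on $\alpha$ and $\omega(L)\to0$ as $L\to\infty$. Each $g_U$ is 3-Lipschitz with $\gamma$-mean in $[0,1]$. So, after enlarging $\omega$, the same bound holds with $\gamma$ in place of $\mu$.

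*Step 3: approximation by few affine forms.* We construct a partition $\mathcal P$ of $U\in\mathcal U_q$. Let $J:=\lceil K/\eta\rceil$. If $j_*\le J+2$, then $q$ is bounded in terms of $\eta$. In this case let $\mathcal P$ consist of singletons and put $N_0:=q+1$.

Otherwise, consider the $J$ levels $j_*-J-1\le j\le j_*-2$. By (9), for each $u$ one of these levels satisfies
$$2^{j/2}\operatorname{diam}A_j(u)\le\eta.$$
Let $j(u)$ be the first such level. The partitions are nested, so $j(\cdot)$ is constant on $A_{j(u)}(u)$. These cells therefore form a partition $\mathcal P$. It is coarser than $\mathcal A_{j_*-2}$, so it has at most $N_0:=\lfloor\sqrt{q+1}\rfloor$ cells.

In both cases, every cell has diameter at most $D_1/\sqrt\ell$, where $D_1:=2^{(J+1)/2}$. For $A\in\mathcal P$ choose $v_A\in A$ and put $b_A:=\gamma(g_{A-v_A})=\gamma(g_A)\in[0,1]$. Define
$$f_U(z):=\max_{A\in\mathcal P}\{\langle v_A,z\rangle+b_A\},\qquad e_U(z):=\max_{A\in\mathcal P}|g_{A-v_A}(z)-b_A|.$$
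Then $|g_U-f_U|\le e_U$.

In the singleton case $e_U=0$. In the other case, at most $2^{2^j}$ cells come from level $j$, and for each of them $g_{A-v_A}$ is $\eta2^{-j/2}$-Lipschitz. Hence, for $t\ge2$,
$$\gamma\{e_U>t\eta\}\le2\sum_{j\ge1}2^{2^j}e^{-2^jt^2/2}\le2\sum_{j\ge1}e^{-2^jt^2/4}.$$
Integration over $t$ gives
$$\gamma(e_U)\le C\eta.\tag{16}$$

*Step 4: two union bounds.* Choose $L$ so large that $2^p(2\omega(L))^p\le\varepsilon/8$. We may assume $\omega(L)>0$, and we require that $C\sqrt\delta\le\omega(L)$ in (15). Put
$$\varphi_0:=\big(\min\{\varphi,(2L')^\alpha\}-\varepsilon/8\big)_+.$$
This function is Lipschitz, with a constant $A_0=A_0(\alpha,\varepsilon,L)$, and
$$|\varphi(t)-\varphi_0(t)|\le\varepsilon/8+2^p(|t|-L')_+^p.$$
By (15), on $\Omega$, replacing $\varphi$ by $\varphi_0$ changes each of $\mu(\varphi\circ g_U)$ and $\gamma(\varphi\circ g_U)$ by at most $\varepsilon/4$.

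We now discretize $f_U$ and $e_U$, using fixed nets. Put $\beta:=\eta/(D_0\sqrt\ell)$.

- Round each $b_A$ to a grid of mesh $\eta$.
- In $f_U$, round each $v_A$ to a $\beta$-net of the ball of radius 3.
- In $e_U$, round each vector $u-v_A$ to a $\beta$-net of the ball of radius $D_1/\sqrt\ell$.

Call the resulting functions $f'_U$ and $e'_U$. By (14), on $\Omega$ they are within $2\eta$ of $f_U$ and $e_U$, both in $L_1(\mu)$ and in $L_1(\gamma)$.

In the following counts, $D_2$ depends only on $\alpha$, $L$ and $\eta$. The logarithm of the number of possible functions $f'_U$ is at most
$$N_0\big\{m\ln(1+6D_0\sqrt\ell/\eta)+\ln(1+1/\eta)\big\}\le D_2qm/\ell\le D_2\delta r.$$
Here we used (12) and the fact that either $N_0\le\sqrt{q+1}$ or $q$ is bounded. Each $\varphi_0\circ f'_U$ is $3A_0$-Lipschitz. By (10), the bound
$$|\mu(\varphi_0\circ f'_U)-\gamma(\varphi_0\circ f'_U)|\le A_0\eta$$
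holds for all $U$ and both choices of $\varphi$, except with probability $4\exp(D_2\delta r-\eta^2r/18)$.

A function $e'_U$ is specified by the list of cell sizes, at most $q+1$ net points, and at most $q+1$ grid values. There are at most $2^{q+1}$ lists of sizes. The net has at most $(1+2D_0D_1/\eta)^m$ points, a bound that does not depend on $q$. So the logarithm of the number of functions $e'_U$ is at most $D_2qm\le D_2\delta r\ell$.

This count is larger than the previous one by a factor $\ell$. However, each $e'_U$ is $D_1/\sqrt\ell$-Lipschitz, so the exponent in (10) gains the same factor. Thus $|\mu(e'_U)-\gamma(e'_U)|\le\eta$ for all $U$, except with probability
$$2\exp\{r\ell(D_2\delta-\eta^2/(2D_1^2))\}.$$

On the intersection of these events with $\Omega$, we have $\mu(e_U)\le\gamma(e_U)+5\eta$. By (16),
$$|\mu(\varphi_0\circ g_U)-\gamma(\varphi_0\circ g_U)|\le A_0\{\mu(e_U)+\gamma(e_U)+5\eta\}\le CA_0\eta.$$
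Choose $\eta$ so that this is at most $\varepsilon/2$. Then choose $\delta$ so small that both exponents above are at most $-c'r$, for some $c'=c'(\alpha,\varepsilon)>0$. The total failure probability is at most $e^{-\delta M}+6e^{-c'r}$. Since $r\ge M\ge1/c$, it is at most $e^{-cM}$ for small $c$. This proves the lemma for $q\le r$.

*Step 5: the case $q>r$.* Put $q_0:=\lfloor r\rfloor$. Since $M(r,q_0)\ge\frac12\ln r$, we may apply the case already proved to $q_0$ and $\varepsilon/2$.

Let $U\in\mathcal U_q$ and $0<\beta\le1/4$, and let $Q$ be the convex hull of $U-U$. The set $Q$ is the unit ball of a norm on its span, and $U$ lies in a translate of $Q$. So there is $U'\subset U$ with
$$U\subset U'+\beta Q,\qquad\#U'\le(1+2/\beta)^m.$$
If $c$ is small in terms of $\beta$, then $m\le c\ln r$ implies that $U'$ and $-U'$ belong to $\mathcal U_{q_0}$.

The support function of $Q$ is $g_U+g_{-U}$. Hence $0\le g_{\pm U}-g_{\pm U'}\le\beta(g_U+g_{-U})$. Adding these two inequalities gives $g_U+g_{-U}\le2(g_{U'}+g_{-U'})$, and therefore
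$$0\le g_U-g_{U'}\le2\beta(g_{U'}+g_{-U'}).$$
By continuity and homogeneity of $\varphi$,
$$|\varphi\circ g_U-\varphi\circ g_{U'}|\le\kappa(\beta)\big(|g_{U'}|^\alpha+|g_{-U'}|^\alpha\big),$$
where $\kappa$ depends only on $\alpha$ and $\kappa(\beta)\to0$ as $\beta\to0$. By the conclusion for $q_0$, the right-hand side has integral at most $C\kappa(\beta)$ under both $\mu$ and $\gamma$. Choosing $\beta$ small completes the proof. □

**Proof of Theorem 2.** Apply Lemma 9 with a small $\varepsilon'$ in place of $\varepsilon$, and work on the event given there.

(i) Let $U$ have at most $q$ points, not all zero. Put $U_0:=U\cup\{0\}$, so that $(g_U)_+=g_{U_0}$. By scaling we may assume $\gamma(g_{U_0})=1$. Since $\gamma(\langle u,\cdot\rangle_+)=|u|/\sqrt{2\pi}$, every $u\in U$ has $|u|\le3$. Thus $U_0\in\mathcal U_q$.

The Gaussian Poincaré inequality gives $\gamma(g_{U_0}^2)\le10$. By the Paley–Zygmund inequality, $\gamma(g_{U_0}^\alpha)\ge2^{-\alpha}/40$. The additive error $\varepsilon'$ is therefore a relative error of at most $C\varepsilon'$. In particular, $\mu(|\cdot|^\alpha)>0$. By (4), inequality (2) holds with $\Sigma=\mu(|\cdot|^\alpha)^{-2/\alpha}I$.

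(ii) We may take the portfolios $u_i$ to be unit vectors. Put $V:=\{-x_i^{1/\alpha}u_i\}$, a subset of the unit ball. Then
$$\min_ix_i\langle u_i,\cdot\rangle_+^\alpha=(-g_V)_+^\alpha.$$
By part (i), the normalizing constants $\mu(\langle u_i,\cdot\rangle_+^\alpha)$ equal their common Gaussian value up to a factor $1\pm C\varepsilon'$. It is therefore enough to show that $(\mu-\gamma)((-g_V)_+^\alpha)$ can be made uniformly small.

Fix $R\ge2$. If $\gamma(g_V)\le R$, then $V/R\in\mathcal U_q$, and the difference is at most $R^\alpha\varepsilon'$ in absolute value.

Suppose that $\gamma(g_V)>R$. A singleton has $\gamma(g_{\{v\}})=0$, and adding one point of $V$ to a non-empty subset increases this mean by at most $2/\sqrt{2\pi}<1$. So some $V'\subset V$ has $R-1\le\gamma(g_{V'})\le R$. By Gaussian concentration, $\gamma((-g_{V'})_+^\alpha)\le\omega_1(R)$, where $\omega_1$ depends only on $\alpha$ and tends to zero as $R\to\infty$. Since $(-g_V)_+\le(-g_{V'})_+$, both integrals of $(-g_V)_+^\alpha$ lie in $[0,\omega_1(R)+R^\alpha\varepsilon']$.

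Choose first $R$ and then $\varepsilon'$. □

**Proof of Theorem 3.** For $\det B=1$ put
$$\Psi_1(B):=\frac1\alpha\ln\int|B\theta|^\alpha H(\mathrm d\theta),\qquad\Psi_2(B):=\mathrm E\ln|BS|,$$
where $\Psi_2$ is used only for the second assertion. Let $\|B\|\ge1$ be the operator norm. By non-degeneracy and compactness, $\Psi_1(B)-\ln\|B\|$ is bounded below. Hence $\Psi_1$ attains its minimum.

If $X$ gives no mass to affine hyperplanes, then $S$ gives no mass to linear hyperplanes. By compactness there is $\beta\in(0,1)$ with $\Pr(|\langle w,S\rangle|\le\beta)\le1/d$ for all unit vectors $w$. If $w$ is a leading right singular vector of $B$, then $|BS|\ge\|B\|\,|\langle w,S\rangle|$. Also, $|BS|\ge\|B\|^{-(d-1)}$ always. These bounds give $\Psi_2(B)\ge\ln\beta$. So $\Psi_1+\Psi_2$ attains its minimum as well.

Let $B$ minimize $\Psi_1+\Psi_2$, and put $S_B:=BS/|BS|$. Differentiate along $e^{tA}B$ at $t=0$, where $A$ is symmetric with trace zero. By (4),
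$$\int\langle A\theta,\theta\rangle\,H_{BX}(\mathrm d\theta)+\mathrm E\langle AS_B,S_B\rangle=0.$$
Hence the sum of the two second-moment matrices is a multiple of the identity. Its trace is 2, so it equals $2I/d$. Both matrices are positive semidefinite, which gives (5) and (6) with $r=d/2$. The same calculation for $\Psi_1$ alone gives the first assertion. □

**Proof of Theorem 4.** Here the constants $c$ and $C$ may depend on $\alpha$ and $D$. We may assume $q\le N$, since $M(N,q)=M(N,N)$ for $q>N$. Apply $\Sigma^{-1/2}$ to the atoms of $H_Y$ and absorb their masses into their lengths. This gives at most $N$ non-zero vectors $z_i$ such that
$$D^{-1}\gamma((g_U)_+^\alpha)\le\sum_i(g_U(z_i))_+^\alpha\le D\gamma((g_U)_+^\alpha),\qquad\#U\le q.\tag{17}$$
Take $U=\{u\}$ and integrate the lower bound over $u$ with respect to $\gamma$. This yields $\sum_i|z_i|^\alpha\ge cm^{\alpha/2}$. On the other hand, if $U$ consists of at most $q$ unit vectors, the right-hand side of (17) is at most $C(\ln q)^{\alpha/2}$.

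For $\alpha\ge2$, let $U$ consist of the directions of the $q$ longest vectors $z_i$, or of all of them if there are fewer. Then $(q/N)m^{\alpha/2}\le C(\ln q)^{\alpha/2}$, as required.

For $\alpha<2$, divide the indices into at most $q$ groups of size at most $s:=\lceil N/q\rceil$. For a group $I$ put $v:=\sum_{i\in I}\zeta_iz_i/|z_i|$, where the $\zeta_i$ are independent standard normal variables. For $i\in I$, the variable $\langle v,z_i\rangle$ is centred normal with variance at least $|z_i|^2$. Therefore
$$\mathrm E\sum_{i\in I}\langle v,z_i\rangle_+^\alpha\ge c\sum_{i\in I}|z_i|^\alpha,\qquad\mathrm E|v|^\alpha\le s^{\alpha/2}.$$
It follows that some unit vector $u_I$ satisfies
$$\sum_{i\in I}\langle u_I,z_i\rangle_+^\alpha\ge cs^{-\alpha/2}\sum_{i\in I}|z_i|^\alpha.$$
Let $U$ be the set of these vectors. Then (17) gives $(m/s)^{\alpha/2}\le C(\ln q)^{\alpha/2}$, as required. □

**Proof of Theorem 1.** The function $w\mapsto\int(\langle w,\theta\rangle_+^\alpha-\langle-w,\theta\rangle_+^\alpha)\,\mathrm dH$ is odd and continuous, so it vanishes at some unit vector $w$. The variable $\langle w,X\rangle$ is then $(\infty,0)$-elliptical, and so $m(d,q)\ge1$. Theorems 2 and 3 give $m(d,q)\ge\lfloor cM(d,q)\rfloor$. Together these prove the lower bound.

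For the upper bound, let $X$ have independent, identically distributed symmetric components with Pareto tails of index $\alpha$. Then $H$ is uniform on the $2d$ signed coordinate vectors. By (4), the spectral measure of $Y=WX$ has at most $2d$ atoms. Apply Theorem 4 and note that $M(2d,q)\le4M(d,q)$.

For the last assertion, take the same $X$ and suppose only that $W$ has rank $m$ and that (3) holds. We may assume $m\ge3$ and, after a linear transformation, $\Sigma=I$. Put $T(u):=\int\langle u,\cdot\rangle_+^\alpha\,\mathrm dH_Y$. By symmetry, $T(-u)=T(u)$.

Let $u,v$ be orthonormal. For every $\beta>0$ there is $C_\beta$, depending also on $\alpha$, with
$$|(a+b)_+^\alpha-a_+^\alpha|\le\beta|a|^\alpha+C_\beta|b|^\alpha.$$
Hence, for the pair of portfolios $(u,u+v)$, the value $l(1,1)$ tends to 1 as $T(v)/T(u)\to0$, uniformly in $Y$. For this pair, $l^{\rm El}(1,1)$ exceeds 1 and depends only on $\alpha$. So (3) with $\varepsilon\le\varepsilon_0(\alpha)$ forces $T(u)\le CT(v)$.

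Any two unit vectors are orthogonal to a common third one. Thus $T(u)/|u|^\alpha$ is constant up to a factor $C$. For $U=\{u_1,\dots,u_q\}$ with non-zero elements, we have
$$\int(g_U)_+^\alpha\,\mathrm dH_Y=l(T(u_1),\dots,T(u_q)),$$
and likewise for smaller sets. After rescaling $\Sigma$, the hypothesis of Theorem 4 therefore holds with $D=D(\alpha)$. □

For the next two proofs, note that $(\cos\phi)_+^\alpha$ has total variation 2 on the circle. Hence (7) is Lipschitz in $\tau$, uniformly for bounded $x,y$ and for $\alpha$ in compact subsets of $(0,\infty)$. It is also jointly continuous.

Let $\nu$ be the law of $WS$ given $W$. By (6), Lemma 8 applies to $\nu$. For unit vectors $u,v$, Kendall's tau of the corresponding portfolios of $WX$ is
$$\tau(u,v)=\nu(\chi_{u,v}),\qquad\chi_{u,v}:=\operatorname{sign}\langle u,\cdot\rangle\operatorname{sign}\langle v,\cdot\rangle,$$
while $\gamma(\chi_{u,v})=(2/\pi)\arcsin\langle u,v\rangle$.

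**Proof of Theorem 5.** We smooth the signs, as is usual for random hyperplane tessellations; compare Plan and Vershynin (2014). For $0<\eta\le1$ put
$$\psi(t):=\max(-1,\min(t/\eta,1)),\qquad\psi_0(t):=(1-|t|/\eta)_+.$$
Then
$$|\chi_{u,v}-\psi(\langle u,\cdot\rangle)\psi(\langle v,\cdot\rangle)|\le\psi_0(\langle u,\cdot\rangle)+\psi_0(\langle v,\cdot\rangle),$$
and $\gamma(\psi_0(\langle u,\cdot\rangle))\le\eta$.

Apply (10) with $t=1/5$ to $|\langle u,\cdot\rangle|$, for $u$ in a $1/2$-net of the sphere. By convexity, this gives $\nu(|\langle w,\cdot\rangle|)\le2|w|$ for all $w$. Next apply (10) with $t=\eta$ to the $2/\eta$-Lipschitz functions $\psi(\langle u,\cdot\rangle)\psi(\langle v,\cdot\rangle)$ and $\psi_0(\langle u,\cdot\rangle)$, for $u,v$ in an $\eta^2$-net of the sphere. If $m/r$ is small in terms of $\eta$, all these bounds hold with probability at least $1-e^{-c'r}$, where $c'=c'(\eta)>0$.

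Moving $u$ and $v$ to the net changes the integrals of the smoothed functions by at most $4\eta$. Hence
$$\sup_{|u|=|v|=1}|\tau(u,v)-(2/\pi)\arcsin\langle u,v\rangle|\le C\eta.$$
Take $\eta$ small, and combine this with Theorem 2(ii) for $q=2$ and $\varepsilon/4$. For small $c$, with the stated probability, every pair satisfies
$$\sup_{0\le x,y\le1}|\Lambda(\alpha,\tau(u,v);x,y)-\lambda(x,y)|\le\varepsilon/2.$$
Positive rescaling of the portfolios changes neither $\tau$ nor $\lambda$.

Fix such a $W$ and a pair. By Theorem 2(i), the norm of the pair has a regularly varying tail with index $\alpha$. Hill's estimator is then weakly consistent whenever $k\to\infty$ and $k/n\to0$ (Mason 1982). The U-statistic $\hat\tau$ is consistent for $\tau(u,v)$. The result follows from the continuity of $\Lambda$. □

**Proof of Theorem 6.** Put $a_u:=\langle u,\cdot\rangle_+^\alpha/\gamma(\langle u,\cdot\rangle_+^\alpha)$, define $a_v$ in the same way, and let $f:=\min(xa_u,ya_v)$. Then $\gamma(f)=\Lambda(\alpha,\tau_0;x,y)$. By the variance bound in Lemma 8, each of
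$$\mu(a_u)-1,\qquad\mu(a_v)-1,\qquad\mu(f)-\gamma(f),\qquad\tau(u,v)-\tau_0$$
is $O_{\Pr}(r_n^{-1/2})$.

In particular, $\mu(a_u)$ and $\mu(a_v)$ are positive with probability tending to one. On that event, (1) and (4) give
$$|\lambda(x,y)-\mu(f)|\le x|\mu(a_u)-1|+y|\mu(a_v)-1|.$$
Also, $\hat\tau$ is conditionally unbiased, with conditional variance at most $2/n$. By the Lipschitz property of $\Lambda$,
$$\Lambda(\tilde\alpha,\hat\tau;x,y)-\lambda(x,y)=\Lambda(\tilde\alpha,\tau_0;x,y)-\Lambda(\alpha,\tau_0;x,y)+O_{\Pr}(r_n^{-1/2}+n^{-1/2}).$$

Since $|\tau_0|<1$, the two terms in the minimum in (7) are equal and positive for at most one angle. Their derivatives in $\alpha$ are bounded, locally uniformly in $\alpha$. So $\Lambda$ is differentiable in $\alpha$ by dominated convergence. The delta method completes the proof. □

**Proof of Theorem 7.** The use of the Borsuk–Ulam theorem below follows an idea of Gromov for the planar case of Dvoretzky's theorem; see Milman (1988). We need the following form (Dold 1983): if a non-trivial finite group acts freely on two spheres and there is a continuous equivariant map from the first to the second, then the dimension of the first is at most that of the second.

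For a unit vector $w\in\mathbb C^d$, put $\zeta(\theta):=\sum_iw_i\theta_i$ and
$$F_j(w):=\int|\zeta|^\alpha(\zeta/|\zeta|)^j\,\mathrm dH,\qquad1\le j\le d-1,$$
where the integrand is zero when $\zeta=0$. These functions are continuous, and $F_j(e^{\mathrm it}w)=e^{\mathrm ijt}F_j(w)$.

Suppose they have no common zero. Then $F/|F|$ maps the unit sphere of $\mathbb C^d$ to that of $\mathbb C^{d-1}$. This map is equivariant for the group of roots of unity of any prime order greater than $d$, and that group acts freely on both spheres. This contradicts the theorem just quoted.

Let $w$ be a common zero and put $Y:=\sum_iw_iX^{(i)}\in\mathbb C=\mathbb R^2$, where the $X^{(i)}$ are the components of $X$. By non-degeneracy, (4) applies. Hence the signed measure $H_Y-\mathrm d\phi/(2\pi)$ on the circle has vanishing Fourier coefficients of all orders $|j|<d$.

Let $P_1$ be its periodic primitive with mean zero, and let $P_2$ be the periodic primitive of $P_1$ with mean zero. The Erdős–Turán inequality (Montgomery 1994, Chapter 1) bounds the discrepancy of a probability measure with these vanishing coefficients by an absolute constant times $1/d$. So $\|P_1\|_\infty\le C/d$. The Bohr–Favard inequality for functions without frequencies $|j|<d$ (DeVore and Lorentz 1993, Chapter 7) then gives
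$$\|P_2\|_\infty\le\frac{\pi}{2d}\|P_1\|_\infty\le\frac C{d^2},$$
with $C$ absolute.

Let $f$ be the restriction of $(g_U)_+^\alpha$ to the circle. As $\alpha\ge1$, the function $(g_U)_+^\alpha$ is convex, so its Laplacian is non-negative. In polar coordinates this says that $f''+\alpha^2f$ is a non-negative measure. Its mass is $\alpha^2\int f\,\mathrm d\phi$, so the measure $f''$ has total variation at most $2\alpha^2\int f\,\mathrm d\phi$. Integrating by parts twice gives
$$\Big|\int f\,\mathrm dH_Y-\frac1{2\pi}\int f\,\mathrm d\phi\Big|\le\frac{C\alpha^2}{d^2}\cdot\frac1{2\pi}\int f\,\mathrm d\phi.$$
This is (2), with $\Sigma$ a suitable multiple of the identity.

For the second assertion, suppose that a two-dimensional image of $X$ is $(\infty,\varepsilon)$-elliptical with $\varepsilon<1$. After a linear transformation, $\Sigma$ is a multiple of the identity. The spectral measure has at most $2d$ atoms. Consider the polygon inscribed in the unit circle whose vertices are these atoms and the four signed coordinate vectors. Let $h$ be its gauge. Both $h$ and the Euclidean norm are support functions of bounded sets, so (2) applies to both. They agree on the atoms.

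On an arc of length $s\le\pi/2$ between consecutive vertices,
$$\int(h^\alpha-1)\,\mathrm d\phi\ge\int(h-1)\,\mathrm d\phi=2\tan(s/2)-s\ge s^3/12.$$
There are at most $2d+4$ arcs, of total length $2\pi$. By convexity, the average of $h^\alpha$ over the circle is at least $1+\pi^2/(3(2d+4)^2)$. Inequality (2) now gives
$$\frac{1+\varepsilon}{1-\varepsilon}\ge1+\frac{\pi^2}{3(2d+4)^2},$$
and the assertion follows. □
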